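# When Traffic Correlation Hurts: Sampling Thresholds for Bayesian Network Tomography

Claude

*Autonomous unpublished manuscript*

**Abstract**—Low-rank traffic maps can be estimated from link counts and sampled flow counts by nuclear-norm minimization. A Bayesian variant weights this norm with the traffic correlation matrices. This paper asks whether the Bayesian estimator retains exact recovery when it is given the *true* correlations. It does so only at a polynomially higher sampling rate. For rank-$r$ traffic over $T$ slots whose temporal spectrum decays with exponent $\alpha>0$, the threshold under uniform sampling is $(r/T)^{1/\gamma}$ up to logarithms, where $\gamma>1$ is an explicit function of $\alpha$ with alternating ramps and plateaus. Ignoring the correlations requires only $r/T$, again up to logarithms. For long-range-dependent traffic, the Bayesian estimator has constant relative error below its threshold, however it is tuned. Sampling flows along short arithmetic progressions removes the loss. Finally, a Gauss–Markov prior on the anomalies rules out exact recovery even when every flow is measured.

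**Index Terms**—Low rank, Bayesian estimation, exact recovery, long-range dependence, flow sampling.

## I. Introduction

Operators need maps of origin-destination traffic, but can afford to measure only a small fraction of the flows directly. Mardani and Giannakis [1] proposed two estimators that combine such samples with link counts. The first penalizes the nuclear norm of the nominal traffic and the $\ell_1$-norm of the anomalies, and comes with conditions for exact recovery. The second is a maximum a posteriori (MAP) estimator that inserts correlation matrices into both penalties. It reduces to the first when these matrices are identities, and its recovery performance is assessed numerically. This raises a question: *if the traffic really has the postulated correlations, can using them make recovery harder?*

Correlation-weighted factorizations also appear in [2]–[4]. Rao et al. [5] identified such penalties with weighted nuclear norms and derived consistency bounds. Sufficient conditions for exact completion are known for diagonal weights [6], and for weights built from prior subspaces [7], [8], where accurate priors lower the sample count. On the negative side, Salakhutdinov and Srebro [9] showed that nonuniform sampling can severely hurt the *unweighted* norm. None of these works determines the sampling rate required by a correctly specified correlation prior.

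The present work determines this rate, up to logarithms, for every power-law temporal spectrum. Such spectra are the standard description of self-similar traffic [10]. For Hurst index $0.8$, for instance, the Bayesian estimator needs about $r^{5/8}T^{3/8}$ samples per flow, whereas about $r$ suffice when the correlations are discarded. The converse holds for every routing matrix with sufficiently fewer links than flows.

Section II states the problem, and Section III gives the reconstruction results. Section IV presents a sampling scheme that removes the loss, and Section V concludes. The two theorems are proved in the Appendix.

*Notation:* Transposition is $(\cdot)'$, the Hadamard product is $\odot$, and $e_i$ is a canonical basis vector. The spectral (or Euclidean), Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The symbols $\lesssim,\gtrsim,\asymp$ hide constants that depend only on $\alpha$ and $c_0$ below, and $C$ is a sufficiently large such constant. "With high probability" (w.h.p.) means with probability tending to one as $T\to\infty$. Throughout, $\tau:=\log F$.

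## II. Preliminaries and Problem Statement

Consider $F$ flows, $T$ time slots, and a fixed routing matrix $R\in\mathbb R^{L\times F}$. The nominal and anomalous traffic are $X_0,A_0\in\mathbb R^{F\times T}$. Without noise, the link and flow counts are
$$Y=R(X_0+A_0),\qquad Z=\mathcal P_\Pi(X_0+A_0),$$
where $\mathcal P_\Pi$ zeroes the entries outside the sampled set $\Pi$. Sampling is *uniform at rate $\pi$* if each entry belongs to $\Pi$ independently with probability $\pi$.

The MAP estimator of [1] uses positive definite correlation matrices $R_L,R_Q,R_B,R_C$. It writes $X=\mathbf L\mathbf Q'$ and charges $\frac12[\operatorname{tr}(\mathbf L'R_L^{-1}\mathbf L)+\operatorname{tr}(\mathbf Q'R_Q^{-1}\mathbf Q)]$. As in [1, Lemma 3], the factors are taken wide enough not to constrain the rank. Minimizing over the factorizations then gives
$$\text{(P1)}\quad\min_{X,A}\ \tfrac12\|Y-R(X+A)\|_F^2+\tfrac12\|\mathcal P_\Pi(Z-X-A)\|_F^2+\lambda_*\|R_L^{-1/2}XR_Q^{-1/2}\|_*+\lambda_1\Omega(A),$$
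where
$$\Omega(A):=\min_{b\odot c=\operatorname{vec}(A')}\tfrac12\big(b'R_B^{-1}b+c'R_C^{-1}c\big).$$
Its noise-free form is
$$\text{(P2)}\quad\min_{X,A}\ \|R_L^{-1/2}XR_Q^{-1/2}\|_*+\lambda\Omega(A)\quad\text{s. to}\quad Y=R(X+A),\ \ Z=\mathcal P_\Pi(X+A).$$
Replacing the four correlation matrices by identities gives the first estimator of [1], called *agnostic* here.

Treat the horizon as one period, so that slots are indexed modulo $T$. Index the $T$ Fourier frequencies by integers $|k|\le T/2$, and set $\omega_k:=(1+|k|)/T$. For a fixed $\alpha>0$, let $K$ be the circulant matrix with eigenvalues $\omega_k^{-\alpha}$, and note that $K\succeq I$. The following are assumed throughout.

- **(a1)** $F\ge T\ge2r$ and $X_0=R_L^{1/2}GH'R_Q^{1/2}$. Here $G\in\mathbb R^{F\times r}$ and $H\in\mathbb R^{T\times r}$ have independent standard Gaussian entries and are independent of $\Pi$.
- **(a2)** $c_0^{-1}I\preceq R_L\preceq c_0I$.
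- **(a3)** $c_0^{-1}K\preceq R_Q\preceq c_0K$.

Under (a1), the traffic follows the Gaussian factor model of [1] with exactly the correlations given to the estimator. In (a3), $\alpha=2\mathsf H-1\in(0,1)$ models long-range dependence with Hurst index $\mathsf H$. The values $\alpha=2$ and $\alpha=4$ correspond to penalties on first and second differences.

Program (P2) is called **exact** if, for $A_0=0$ and all sufficiently large $\lambda$, its unique solution is $(X_0,0)$. The goal is to find the sampling rates at which this holds.

## III. Reconstruction Guarantees

### A. The Agnostic Benchmark

Chen [11, Thm. 1] proved the following. Suppose the projectors onto the column and row spaces of a rank-$r$ matrix have diagonal entries at most $\mu r/F$ and $\mu r/T$, respectively. Then w.h.p. the matrix is the unique completion of minimum nuclear norm, provided $\pi\ge C\mu r\tau^2/T$. This supplies the benchmark.

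**Proposition 1.** *Under uniform sampling with $\pi\ge Cr\tau^3/T$, the agnostic version of (P2) is exact w.h.p.*

*Proof:* It will be shown that $\mu\lesssim\tau$. For the column space this follows from (a2), since w.h.p. the rows of $R_L^{1/2}G$ have squared norm $\lesssim r\tau$ and $\sigma_{\min}^2(G)\gtrsim F$.

For the row space, let $Q=R_Q^{1/2}H$, and let $m$ be an odd integer of order $r\tau$, with a large constant. Let $P$ project away the $m$ lowest frequencies, and put $s=\operatorname{tr}(PK)$. Then $\|PK\|\lesssim s/m$, and $PK$ has constant diagonal $s/T$. Gaussian concentration, with a net of the unit sphere of $\mathbb R^r$, gives w.h.p.
$$\|PQz\|^2\gtrsim s\|z\|^2\ \text{ for all } z,\qquad \max_t\|e_t'PQ\|^2\lesssim r\tau s/T.$$
Splitting $x=Qz$ into $(I-P)x$ and $Px$ yields
$$x_t^2\lesssim(m/T)\|x\|^2+(r\tau s/T)\|z\|^2\lesssim(r\tau/T)\|x\|^2.$$

Thus $X_0$ is the unique optimal completion, and $\|\cdot\|_*$ has a subgradient $\Lambda$ at $X_0$ supported on $\Pi$. Every feasible pair obeys $\|X\|_*\ge\|X_0\|_*-\langle\Lambda,A\rangle$. Hence $\lambda>\|\Lambda\|_\infty$ forces $A=0$ at the optimum. ∎

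### B. Main Result

Define
$$d:=\Big\lfloor\frac{\alpha+1}2\Big\rfloor,\qquad\delta:=\max\{\alpha-2d,0\},\qquad\gamma:=d+1+\delta,\qquad\pi_*:=(r/T)^{1/\gamma}.$$

**Theorem 1.** *Let sampling be uniform at rate $\pi$.*

*(I) Suppose that $L=o(F/\log F)$ and $\pi=o(\pi_*)$. If $\alpha$ is an odd integer, suppose further that $\pi=o(\pi_*/\log T)$. Then w.h.p., simultaneously for all data $(Y,Z)$ and all positive tuning parameters, every solution of (P1) or (P2) satisfies*
$$\|\hat X-X_0\|_F^2\gtrsim rFT.$$
*If $\alpha<1$, it also satisfies $\|\hat X-X_0\|_F\gtrsim\|X_0\|_F$.*

*(II) If $\pi\ge C\pi_*\log^7F$, then (P2) is exact w.h.p., for any $R$.*

The first few regimes are as follows.

| Spectral exponent | $\gamma$ | Samples per flow, $T\pi_*$ |
|---|---|---|
| $0<\alpha\le1$ | $1+\alpha$ | $r^{1/(1+\alpha)}T^{\alpha/(1+\alpha)}$ |
| $1\le\alpha\le2$ | $2$ | $r^{1/2}T^{1/2}$ |
| $2\le\alpha\le3$ | $\alpha$ | $r^{1/\alpha}T^{1-1/\alpha}$ |
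| $3\le\alpha\le4$ | $3$ | $r^{1/3}T^{2/3}$ |

For long-range-dependent traffic the threshold is $(r/T)^{1/(2\mathsf H)}$. Take, say, $r$ fixed and $F$ polynomial in $T$. There is then a polynomially wide range of rates at which the agnostic estimator has zero error, while the Bayesian estimator has constant relative error on the same data.

**Remark 1 (Origin of the plateaus).** Intuitively, the weighted norm treats the whitened traffic as the unknown, and a single sample sees mostly its low frequencies. A $d$-th difference of $d+1$ adjacent samples undoes most of this imbalance. Uniform sampling produces such runs at rate $\pi^{d+1}$, and the remaining imbalance costs a factor $\pi^\delta$. The threshold solves $T\pi^{d+1+\delta}=r$.

### C. Bursty Anomalies

In [1], bursts are modeled by taking $R_B$ and $R_C$ block diagonal, with one block per flow. For an autocorrelation proportional to $\vartheta^{|t-s|}$ with $0<|\vartheta|<1$, the rule given there produces blocks with tridiagonal inverses. Such a prior prevents exact recovery at every sampling rate.

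**Proposition 2.** *Fix $A_0$, $R$, $\Pi$ and $\lambda>0$, and let $R_B,R_C$ be block diagonal across flows. Suppose that row $f$ of $A_0$ is nonzero, and that both blocks of flow $f$ have tridiagonal inverses with no zero on the first superdiagonal. Then $(X_0,A_0)$ solves (P2) with probability zero.*

*Proof:* Fix an optimal factorization $b\odot c$ of row $f$, and let $P$ be the inverse block for $b$. Suppose that $b_t=c_t=0$. Changing $b_t$ alone preserves the product, so optimality requires
$$P_{t,t-1}b_{t-1}+P_{t,t+1}b_{t+1}=0,$$
with absent terms omitted at the endpoints. Negating both factors after slot $t$ preserves the product and the cost, so the same equation holds with a minus sign. Hence $b$ vanishes at the neighbors of $t$, and likewise for $c$. Induction makes the whole row zero, a contradiction.

At each slot, one factor is therefore nonzero, and any perturbation can be absorbed linearly into the other. Thus some $y$, not depending on $X_0$, satisfies
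$$\Omega(A_0+\epsilon e_fx')\le\Omega(A_0)+\epsilon y'x+O(\epsilon^2)\quad\text{for every }x.$$
Take $x=R_Q^{1/2}h$, where $h$ is the first column of $H$. The pair $(X_0-\epsilon e_fx',A_0+\epsilon e_fx')$ is feasible. Write the SVD of $GH'$ as $U\Sigma V'$. Since $h$ lies in the range of $V$, the weighted nuclear norm is differentiable in $\epsilon$ at zero. Optimality for both signs of $\epsilon$ forces
$$e_f'R_L^{-1/2}UV'h=\lambda y'x.$$
Given $H$, the right side is fixed, while $UV'h$ is uniform on a sphere in $\mathbb R^F$. Equality has probability zero. ∎

## IV. Practical Considerations

### A. Structured Flow Sampling

Remark 1 suggests collecting differences deliberately. Put $j:=\lfloor\alpha/2\rfloor+1$. For every flow, every slot $t$, and every power of two $h\le T/2$, measure the flow at the slots $t,t+h,\dots,t+jh$ with probability $p$, independently.

**Theorem 2.** *If $p\ge Cr\tau^6/T$, then (P2) is exact w.h.p. Hence an average of $O(r\log^7F)$ samples per flow suffices for every $\alpha>0$.*

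This count is optimal up to logarithms when $L\le F/2$. Indeed, even with $H$ known, the link counts leave at least $r(F-L)$ unknowns.

### B. Scope

Theorem 1(I) allows arbitrary noise and anomalies, whereas the positive results concern noise-free, anomaly-free data. A factorization whose width is pinned to $r$ gives a different, rank-constrained estimator, which is not covered. The results also do not conflict with the gains reported in [1], where some flows are never sampled and spatial correlation is used to fill them in.

## V. Conclusions and Future Work

True temporal correlations raise the uniform sampling rate needed for exact recovery from $r/T$ to $(r/T)^{1/\gamma}$, up to logarithms. Structured sampling restores the lower rate. It remains open to sharpen the logarithmic factors, to treat ill-conditioned spatial correlation, and to find the threshold when anomalies are present and penalized by the $\ell_1$-norm.

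## Appendix: Proofs of the Main Results

Write the SVD $GH'=U\Sigma V'$. By rotational invariance, $U$ and $V$ may be taken independent and Haar distributed. Let $P_U=UU'$ and $P_V=VV'$. Let $\Phi$ be the tangent space, with projector $\mathcal P_\Phi(W)=P_UW(I-P_V)+WP_V$.

The matrix Bernstein inequality [12] is used in the following form. Consider independent centered matrices with dimensions at most $F$ and norms at most $a$. Suppose their sum $W$ has $\|\mathbb EWW'\|,\|\mathbb EW'W\|\le v$. Then, with probability at least $1-F^{-10}$,
$$\|W\|\lesssim\sqrt{v\tau}+a\tau.\tag{1}$$
When centering positive semidefinite terms of norm at most $a$ whose expected sum has norm at most $\mu$, one may take $v=a\mu$.

Let $S$ be the cyclic shift, $(Sx)_t=x_{t+1}$, and set $D_h:=I-(1-h/T)S^h$ for $1\le h\le T/2$. Let $s_{h,k}$ be the modulus of its eigenvalue at frequency $k$. The identity $|1-\rho z|^2=(1-\rho)^2+\rho|1-z|^2$ for $|z|=1$ gives
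$$s_{h,k}\lesssim\min\{1,h\omega_k\},\qquad s_{h,k}\asymp h\omega_k\ \text{ if }h|k|\le T/2.\tag{2}$$

### A. Optimality Conditions

Define
$$\mathcal O:=\{R_L^{1/2}\Lambda R_Q^{1/2}:\operatorname{supp}\Lambda\subseteq\Pi\},$$
$$\mathcal G:=\{\Gamma=R_L^{1/2}(R'M+\Lambda)R_Q^{1/2}:M\in\mathbb R^{L\times T},\ \operatorname{supp}\Lambda\subseteq\Pi,\ \|\Gamma\|\le1\}.$$

**Lemma 1.** *(i) For every solution of (P1) or (P2), some $\Gamma\in\mathcal G$ satisfies*
$$\|\hat X-X_0\|_F\gtrsim\sigma_{\min}(\Sigma)\,\|\Gamma'U-V\|_F.$$
*(ii) Suppose that $\mathcal P_\Phi(\mathcal O)=\Phi$, and that some $\Gamma\in\mathcal O$ has $\mathcal P_\Phi\Gamma=UV'$ and $\|\mathcal P_{\Phi^\perp}\Gamma\|<1$. Then (P2) is exact.*

*Proof:* For any $X$, put $\tilde X=R_L^{-1/2}XR_Q^{-1/2}$ and $\Delta=\tilde X-GH'$.

(i) Take $X=\hat X$. With $\hat A$ fixed, both programs are convex in $X$, so some $\Gamma\in\mathcal G$ is a subgradient of the nuclear norm at $\tilde X$. Hence $\Gamma'\tilde X=|\tilde X|$, where $|W|:=(W'W)^{1/2}$. It follows that
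$$(\Gamma'U-V)\Sigma V'=-\Gamma'\Delta+|\tilde X|-|GH'|.$$
The Araki–Yamagami inequality [13] states that $\||W_1|-|W_2|\|_F\le\sqrt2\|W_1-W_2\|_F$. The right side therefore has Frobenius norm at most $(1+\sqrt2)\|\Delta\|_F\lesssim\|\hat X-X_0\|_F$.

(ii) Let $\Lambda$ correspond to $\Gamma$. Feasibility gives $\langle\Gamma,\Delta\rangle=-\langle\Lambda,A\rangle$, so
$$\|\tilde X\|_*\ge\|GH'\|_*-\langle\Lambda,A\rangle+(1-\|\mathcal P_{\Phi^\perp}\Gamma\|)\,\|\mathcal P_{\Phi^\perp}\Delta\|_*.$$
The penalty $\Omega$ dominates a positive multiple of $\|\cdot\|_1$. For large $\lambda$, an optimum thus has $A=0$ and $\Delta\in\Phi$. Feasibility then gives $\Delta\perp\mathcal O$, and $\mathcal P_\Phi(\mathcal O)=\Phi$ forces $\Delta=0$. ∎

### B. Proof of Theorem 1(I)

Enlarging $\Pi$ enlarges $\mathcal G$, and $1/T=o(\pi_*/\log T)$. One may therefore assume $1/T\le\pi\le1/4$. Let $\ell_0$ be the largest power of two not exceeding $1/(4\pi)$, and recall that $j=\lfloor\alpha/2\rfloor+1$. The main task is to show that w.h.p.
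$$\sup_{\Gamma\in\mathcal G}\big|\operatorname{tr}(U'\Gamma R_Q^{-1/2}V)\big|=o(r).\tag{3}$$

**Eliminating the link counts.** By [14, Lemma 1], for every $\eta>0$ there is a diagonal matrix $0\preceq\Theta\preceq I$ with two properties. At most $L/\eta$ of its diagonal entries differ from one, and the projector $P$ onto the range of $\Theta R'$ has diagonal entries at most $\eta$.

Take $\eta=1/(C\tau)$, and put $N=I-P$ and $\bar\Lambda=\Theta\Lambda$. Since $N\Theta R'=0$, every $\Gamma\in\mathcal G$ satisfies
$$N\bar\Lambda=N\Theta R_L^{-1/2}\Gamma R_Q^{-1/2}.\tag{4}$$

Fix a window of $\ell_0$ consecutive slots, and let $\mathcal F$ be the set of flows sampled in it. Flows enter $\mathcal F$ independently, with probability at most $1/4$. Let $o_f'$ be the rows of an orthonormal basis matrix for the range of $P$. Applying (1) to $\sum_{f\in\mathcal F}o_fo_f'$ shows that w.h.p. $\|P_{\mathcal F\mathcal F}\|\le1/2$ for all windows. Assume this event.

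If $\phi\in\mathbb R^T$ is supported in a window, then $\bar\Lambda\phi$ is supported on the corresponding $\mathcal F$. Hence, by (4),
$$\|\bar\Lambda\phi\|^2\le2\|N\bar\Lambda\phi\|^2\lesssim\phi'K^{-1}\phi.\tag{5}$$

**Isolating individual samples.** The *$\ell$-neighbors* of $(f,t)\in\Pi$ are the other sampled slots of flow $f$ at cyclic distance less than $\ell$ from $t$. The *scale* of $(f,t)$ is the largest $\ell\in\{1,2,4,\dots,\ell_0\}$ for which it has fewer than $j$ such neighbors. Let $\Pi_\ell$ collect the samples of scale $\ell$. For $(f,t)\in\Pi_\ell$, set
$$\mu_{ft}:=\prod_{u\text{ an $\ell$-neighbor}}\frac{\ell}{|t-u|}.$$

**Lemma 2.** *For all $\Gamma\in\mathcal G$ and all scales, $\sum_{\Pi_\ell}\bar\Lambda_{ft}^2/\mu_{ft}^2\lesssim T\ell^{-\alpha}$.*

*Proof:* Choose $O(T/\ell)$ center slots such that every slot is within $\ell/4$ of a center. Fix a smooth $\chi$ that is supported in $(-\frac12,\frac12)$ and equals one on $[-\frac14,\frac14]$. For each center $v$ and each $0\le i<j$, define
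$$\phi_{v,i}(s)=\chi\Big(\frac{s-v}\ell\Big)\Big(\frac{s-v}\ell\Big)^i.$$
Smoothness gives $\|(I-S)^n\phi_{v,i}\|^2\lesssim\ell^{1-2n}$ for $n\le j$. Since $D_1=(I-S)+S/T$, also $\|D_1^j\phi_{v,i}\|^2\lesssim\ell^{1-2j}$. As $\alpha<2j$, one has $\omega^\alpha\le\ell^{-\alpha}(1+(\ell\omega)^{2j})$. Together with (2) and (5), this yields
$$\|\bar\Lambda\phi_{v,i}\|^2\lesssim\ell^{1-\alpha}.$$

Assign each $(f,t)\in\Pi_\ell$ to a center $v$ within $\ell/4$, and consider
$$\psi(s)=\chi\Big(\frac{s-v}\ell\Big)\prod_{u\text{ an $\ell$-neighbor}}\frac{s-u}{t-u}.$$
This vector equals one at $t$ and vanishes at every other sample of flow $f$, so $\bar\Lambda_{ft}=e_f'\bar\Lambda\psi$. It is also a combination of the $\phi_{v,i}$ with coefficients $O(\mu_{ft})$. Therefore
$$\bar\Lambda_{ft}^2/\mu_{ft}^2\lesssim\sum_{i<j}(e_f'\bar\Lambda\phi_{v,i})^2.$$
Samples of one flow assigned to the same center are $\ell$-neighbors of each other, so there are at most $j$ of them. Summing over flows and centers proves the claim. ∎

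**Size of the weights.** It holds that
$$\mathbb E\big[\mu_{ft}^2\mathbf 1_{\{(f,t)\in\Pi_\ell\}}\big]\lesssim\pi^{j+1}\ell^{2j-1}.\tag{6}$$
Indeed, if $\ell<\ell_0$, there are $j$ other samples $u_1,\dots,u_j$ at distance less than $2\ell$ from $t$. Label them so that all $\ell$-neighbors are among the first $j-1$. Then $\mu_{ft}^2\le\prod_{i<j}(2\ell/|t-u_i|)^2$. Summing over the possible tuples, and using $\sum n^{-2}<\infty$, bounds the expectation by a constant times $\pi(\pi\ell^2)^{j-1}(\pi\ell)$.

If $\ell=\ell_0$, summing over the possible sets of neighbors gives the bound $O\big(\pi\sum_{i<j}(\pi\ell_0^2)^i\big)$. This implies (6), because $\pi\ell_0\asymp1$.

**Proof of (3).** Put $E=NR_L^{1/2}UV'$. By (4),
$$\big|\operatorname{tr}(U'\Gamma R_Q^{-1/2}V)-\langle\bar\Lambda,E\rangle\big|\lesssim\sqrt r\,\|U'R_L^{1/2}(I-N\Theta)\|_F.$$
The matrix $I-N\Theta=(I-\Theta)+P\Theta$ has squared Frobenius norm $O(L\tau)$. The right side thus has expectation $O(r\sqrt{L\tau/F})=o(r)$.

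Next, Cauchy–Schwarz and Lemma 2 give, uniformly over $\mathcal G$,
$$|\langle\bar\Lambda,E\rangle|\lesssim\sum_\ell\Big(T\ell^{-\alpha}\sum_{\Pi_\ell}\mu_{ft}^2E_{ft}^2\Big)^{1/2}.$$
The matrix $E$ is independent of $\Pi$, and $\mathbb EE_{ft}^2\lesssim r/(FT)$. By (6) and Jensen's inequality, the right side has expectation at most a constant times
$$\sqrt{rT\pi^{j+1}}\sum_\ell\ell^{(1-\beta)/2},\qquad\beta:=\alpha-2(j-1)\in[0,2).$$
The dyadic sum is $O(\pi^{(\beta-1)/2})$ if $\beta<1$, is $O(\log T)$ if $\beta=1$, and is $O(1)$ if $\beta>1$. Since $\gamma=j+\min\{\beta,1\}$, the expectation is $O(r(\pi/\pi_*)^{\gamma/2})$. There is an extra factor $\log T$ when $\alpha$ is odd, in which case $\gamma\ge2$. The bound is $o(r)$ in all cases, and Markov's inequality proves (3).

**From (3) to the error bound.** Assumption (a3) gives $\|R_Q^{-1/2}\|\lesssim1$ and $\operatorname{tr}R_Q^{-1/2}\gtrsim T$. Concentration on the sphere, applied to each column of $V$, yields $\operatorname{tr}(V'R_Q^{-1/2}V)\gtrsim r$ w.h.p. By (3), every $\Gamma\in\mathcal G$ then satisfies
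$$r\lesssim\operatorname{tr}\big((V-\Gamma'U)'R_Q^{-1/2}V\big)\lesssim\sqrt r\,\|\Gamma'U-V\|_F.$$
Moreover, $\sigma_{\min}(\Sigma)\ge\sigma_{\min}(G)\sigma_{\min}(H)\gtrsim\sqrt{FT}$ w.h.p. Lemma 1(i) now gives the first claim.

If $\alpha<1$, then $\operatorname{tr}R_Q\lesssim T$ and $\|R_Q\|=o(T)$. Chebyshev's inequality gives $\|R_Q^{1/2}H\|_F^2\lesssim rT$ w.h.p. As $\|G\|^2\lesssim F$ w.h.p., it follows that $\|X_0\|_F^2\lesssim rFT$, which gives the second claim. ∎

### C. Dual Certificate Construction

The construction adapts the golfing scheme of Gross [15], using $n_0:=\lceil10\log_2F\rceil$ rounds.

**Lemma 3.** *Let $g_i\in\mathbb R^T$, $i\in\mathcal I$, be deterministic, with $|\mathcal I|\lesssim T\tau$ and $\|g_i\|^2\lesssim\tau$. For each round, let there be random vectors $b_{fi}\in\mathbb R^T$ and Bernoulli($q$) variables $\xi_{fi}$. Assume that $U$, $V$, the collection of all $b$'s, and the individual $\xi$'s are mutually independent. Suppose that w.h.p., in every round and for some $\kappa\ge1$:*

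*(c1) for all $f$ and all $w\in\mathbb R^T$,*
$$w+\sum_i(\xi_{fi}/q-1)(g_i'w)\,b_{fi}\in\operatorname{span}\{R_Q^{1/2}e_t:(f,t)\in\Pi\};$$

*(c2) with $B_f:=\sum_ib_{fi}b_{fi}'$,*
$$\|b_{fi}\|^2\lesssim\kappa,\qquad\|B_f\|\lesssim\kappa T/r,\qquad\Big\|\sum_fB_f\Big\|\lesssim\kappa F.$$

*If $q\ge C\kappa r\tau^5/T$, then (P2) is exact w.h.p.*

*Proof:* Put $p_f=R_L^{1/2}e_f$ and $\bar p_f=R_L^{-1/2}e_f$. Define the seminorm $\|W\|_g=\max_{f,i}|\bar p_f'Wg_i|$ and, for each round, the operator
$$\mathcal N(W)=\sum_{f,i}(\xi_{fi}/q-1)(\bar p_f'Wg_i)\,p_fb_{fi}'.$$
Since $\sum_fp_f\bar p_f'=I$, condition (c1) gives $W+\mathcal N(W)\in\mathcal O$.

For fixed unit vectors $x,y$, chi-square concentration and polarization give, with probability $1-O(F^{-10})$,
$$\big|x'(P_U-\tfrac rFI)y\big|\lesssim\frac{\sqrt r\,\tau}F,\qquad\big|x'(P_V-\tfrac rTI)y\big|\lesssim\frac{\sqrt r\,\tau}T,\qquad|x'UV'y|\lesssim\tau\sqrt{\frac r{FT}}.\tag{7}$$
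Condition on the $b$'s and on $U,V$ such that (c2) holds, and such that (7) holds for all applicable normalized pairs among $p_f,\bar p_f,g_i,b_{fi}$.

Fix $W$ with $\|W\|_g\le1$. The terms of $\mathcal N(W)$ have norm $O(\sqrt\kappa/q)$, and their sum has variance parameter $O(\kappa F\tau/q)$. Since $1/q\le F$, inequality (1) gives $\|\mathcal N(W)\|\le\zeta$ for some
$$\zeta\asymp\tau\sqrt{\kappa F/q}\le C^{-1/2}\tau^{-3/2}\sqrt{FT/r}.\tag{8}$$

Next fix a flow $f_0$ and one vector $g$ among the $g_i$. Put
$$z_{fi}:=\bar p_{f_0}'\mathcal P_\Phi(p_fb_{fi}')g=(\bar p_{f_0}'P_Up_f)\,b_{fi}'(I-P_V)g+\mathbf 1_{\{f=f_0\}}\,b_{fi}'P_Vg.$$
By (7), (c2) and $\bar p_{f_0}'p_f=\mathbf 1_{\{f=f_0\}}$, one has $|z_{fi}|\lesssim r\tau^{3/2}\sqrt\kappa/T$ and
$$\sum_{f,i}z_{fi}^2\lesssim\|g\|^2\Big(\frac{r^2}{T^2}\|B_{f_0}\|+\frac{r\tau^2}{F^2}\Big\|\sum_fB_f\Big\|+\frac{r\tau^2\kappa|\mathcal I|}{T^2}\Big)\lesssim\frac{\kappa r\tau^4}T.$$
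The scalar case of (1) bounds $|\bar p_{f_0}'\mathcal P_\Phi\mathcal N(W)g|$ by a constant times
$$\sqrt{\frac{\kappa r\tau^5}{qT}}+\frac{r\tau^{5/2}\sqrt\kappa}{qT},$$
and hence by $1/2$ for large $C$. By homogeneity and a union bound, each fixed $W$ satisfies, with probability $1-O(F^{-7})$,
$$\|\mathcal N(W)\|\le\zeta\|W\|_g,\qquad\|\mathcal P_\Phi\mathcal N(W)\|_g\le\tfrac12\|W\|_g.\tag{9}$$

For $W_0\in\Phi$, define
$$W_n=-\mathcal P_\Phi\mathcal N_n(W_{n-1}),\qquad\mathcal T(W_0)=\sum_{n=1}^{n_0}\big(W_{n-1}+\mathcal N_n(W_{n-1})\big)\in\mathcal O.$$
The map $\mathcal T$ is linear, and $\mathcal P_\Phi\mathcal T(W_0)=W_0-W_{n_0}$. Each $W_{n-1}$ is independent of the $\xi$'s of round $n$. Hence w.h.p. (9) holds along the iterations started from $UV'$ and from every element of an orthonormal basis of $\Phi$. For these starting points,
$$\|\mathcal P_{\Phi^\perp}\mathcal T(W_0)\|\le2\zeta\|W_0\|_g,\qquad\|W_{n_0}\|_F\le2^{1-n_0}\sqrt T\,\zeta\|W_0\|_g.$$

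By (7), $\|UV'\|_g\lesssim\tau^{3/2}\sqrt{r/(FT)}$, so (8) gives $\|\mathcal P_{\Phi^\perp}\mathcal T(UV')\|\le1/2$. The basis has at most $F^2$ elements, each with $\|W_0\|_g\lesssim\sqrt\tau$. Therefore every $W\in\Phi$ satisfies
$$\|\mathcal P_{\Phi^\perp}\mathcal T(W)\|\lesssim F^3\|W\|_F,\qquad\|\mathcal P_\Phi\mathcal T(W)-W\|_F\lesssim F^{-7}\|W\|_F.$$
Thus $\mathcal P_\Phi\mathcal T$ is invertible on $\Phi$, and $\mathcal P_\Phi(\mathcal O)=\Phi$. The matrix $\Gamma=\mathcal T\big((\mathcal P_\Phi\mathcal T)^{-1}UV'\big)$ has $\mathcal P_\Phi\Gamma=UV'$ and $\|\mathcal P_{\Phi^\perp}\Gamma\|\le\frac12+O(F^{-3})$. Lemma 1(ii) applies. ∎

### D. Proof of Theorem 1(II)

Let $D=D_1^d$ and $\theta=\pi/((d+2)n_0)$. The hypothesis gives
$$\theta\ge\theta^\gamma\gtrsim Cr\tau^6/T.\tag{10}$$

**Splitting the samples.** For each round and each flow, draw a pilot set $\mathcal S$ of slots at rate $\theta$. For each $t$, also attach an independent Bernoulli($\theta$) coin to each of the slots $t,\dots,t+d$. Let $\xi_{ft}=1$ if all these coins succeed, so that $q=\theta^{d+1}$. Each entry $(f,t)$ undergoes $(d+2)n_0$ trials in total. The entries with at least one success therefore form an independent sample of rate at most $\pi$, which can be coupled to lie in $\Pi$.

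**Removing low frequencies.** The pilot set is used for a least-squares fit, analyzed as in [16]. Choose an odd $m\asymp\theta T/\tau$, with a small constant, and put $\omega=m/T\le\theta$. Let $\Psi$ be a real orthonormal basis matrix for the $m$ lowest frequencies. Its rows have squared norm $\omega$. Let $P_{\mathcal S}$ be the coordinate projector onto $\mathcal S$.

By (1), the matrix $\Xi:=\theta^{-1}\Psi'P_{\mathcal S}\Psi$ satisfies $\Xi\succeq I/2$ with probability at least $1-F^{-10}$. On this event, define
$$J=\theta^{-1}\Psi\Xi^{-1}\Psi'P_{\mathcal S},\qquad b_{ft}=R_Q^{1/2}(I-J)'D'e_t.$$
Otherwise set $b_{ft}=0$, which w.h.p. never occurs. Finally, put $g_t=R_Q^{-1/2}D^{-1}e_t$. Since $\alpha-2d\ge-1$,
$$\|g_t\|^2\lesssim T^{-1}\sum_k\omega_k^{\alpha-2d}\lesssim\tau.$$

**Condition (c1).** Direct multiplication gives
$$w-\sum_t(g_t'w)\,b_{ft}=R_Q^{1/2}J'R_Q^{-1/2}w.$$
Every vector in the range of $J'$ is supported on $\mathcal S$. If $\xi_{ft}=1$, then $D'e_t$ is supported on sampled slots as well. This proves (c1).

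**Condition (c2).** Set $\kappa=\omega^{-\delta}$. Fix a unit vector $x$, and let $y=(I-\Psi\Psi')R_Q^{1/2}x$. Since $J\Psi=\Psi$, the numbers $b_{ft}'x$ are the entries of $Dy-DJy$.

The vector $y$ contains only frequencies with $\omega_k\ge\omega/2$, and $y'K^{-1}y\lesssim1$. The vector $Jy$ contains only frequencies with $\omega_k\le\omega$. Hence
$$\|Dy\|^2\lesssim\kappa,\qquad\omega^{2d}\|y\|^2\lesssim\kappa,\qquad\|DJy\|^2\lesssim\omega^{2d}\|Jy\|^2.$$
Because $\|J\|^2=\theta^{-1}\|\Xi^{-1}\|\le2/\theta$, it follows that $\|DJy\|^2\lesssim\kappa/\theta$. Thus $\|B_f\|\lesssim\kappa/\theta\lesssim\kappa T/r$.

The vector $DJy$ lies in the range of $\Psi$, so each of its squared entries is at most $\omega\|DJy\|^2\lesssim\kappa$. Thus $\|b_{ft}\|^2\lesssim\kappa$.

Since $\Psi'y=0$,
$$\mathbb E\big[\|Jy\|^2\mathbf 1_{\{\Xi\succeq I/2\}}\big]\le4\,\mathbb E\|\theta^{-1}\Psi'P_{\mathcal S}y\|^2\le4(\omega/\theta)\|y\|^2,$$
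so $\|\mathbb EB_f\|\lesssim\kappa$. The $B_f$ are independent across flows, and (1) gives w.h.p.
$$\Big\|\sum_fB_f\Big\|\lesssim\kappa F+\kappa\tau/\theta\lesssim\kappa F.$$

Lastly, (10) yields $q/\kappa\gtrsim\theta^\gamma/\tau\gtrsim Cr\tau^5/T$, and Lemma 3 applies. ∎

### E. Proof of Theorem 2

Index the progressions by $i=(h,t)$. For every flow, use the same vectors
$$b_i=h^{-\alpha/2}R_Q^{1/2}(D_h^j)'e_t.$$
The following is a discrete form of the classical description of Sobolev norms by differences:
$$\sum_hh^{-\alpha}s_{h,k}^{2j}\asymp\omega_k^\alpha.$$
The upper bound follows from (2) by summing two geometric series, as $0<\alpha<2j$. The lower bound follows from (2) at the largest power of two $h\le\max\{1,1/(2\omega_k)\}$.

By (a3), the matrix $B=\sum_ib_ib_i'$ therefore has all its eigenvalues of order one. Take $g_i=B^{-1}b_i$ and $\kappa=1$. Then $\|g_i\|\lesssim1$, condition (c2) holds, and $\sum_i(g_i'w)b_i=w$ for all $w$.

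In each round, select every progression of every flow with probability $q=p/n_0$. The union over the rounds can be coupled to lie within the progressions actually measured. The vector in (c1) equals $\sum_i(\xi_{fi}/q)(g_i'w)b_i$, which involves only selected progressions. Thus (c1) holds, and Lemma 3 applies. ∎
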